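# Boundary values at infinity and Weyl's alternative for convex problems of Bolza

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex problems of Bolza with $n$ state variables are studied over an infinite horizon. The Hamiltonian is assumed finite and locally summable (in discrete time an interiority condition is used instead), and costs are measured from a reference pair of arcs with finite duality gap. An existence and duality theorem is proved, under relative interior conditions, in terms of the pairing $\lim\langle x(t),p(t)\rangle$ between primal and dual arcs of finite cost. An analogue of Weyl's alternative holds: at large times the extremals of finite action form either a Lipschitz manifold of dimension $n$ or a set of dimension at least $n+1$. If the pairing is finite, it has a rank $r\le n$ and the dimension is exactly $n+r$. Every convex cost at infinity that is bounded below and finite at the reference arc then acts, up to closure, through $r$ real boundary values. Without finiteness, in discrete time, the dimension can exceed $n$ by any real number $\nu\ge1$.

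**Introduction.** Rockafellar [20] showed that existence and duality in a convex problem of Bolza on a compact interval can be decided in a space of finite dimension, that of the endpoint pairs. He proposed economic growth as a field of application. There the horizon is usually infinite, arcs need not have limits, and the obvious substitutes for the terminal transversality condition can be false [10]. What then takes the place of the terminal state space, and how many independent conditions can be imposed at infinity?

For linear equations such questions are answered by Weyl's alternative [25] and by the boundary value theory of Glazman, Krein and Naimark (see [17], [8]). We give a counterpart for convex problems, without differentiability, strict convexity or stationarity. The standing assumptions are those in the abstract; they are stated as (A) and (B) in §1.

Theorem 1 is the existence and duality theorem. Theorem 2 is the alternative. It says that convex conditions at infinity, within the class described above, are without effect exactly when the extremals of finite action have the least possible dimension. Theorem 3 assumes that the pairing is finite, as it is for all even Lagrangians and for growth models with free disposal and summably bounded utility. It constructs a terminal state space $R^r$, carries the duality theorem of [20] over to this space, and identifies $r$ with the excess dimension of the set of extremals. Theorem 4 shows that in discrete time this "deficiency index" need not be an integer. Taken over all $n$, its possible values are exactly $0$ and the real numbers $\ge1$.

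The closest earlier results concern stationary problems. Rockafellar [21] obtained an $n$-dimensional stable manifold near a saddle point of a strictly concave-convex Hamiltonian. Goebel [9] connected uniqueness of convex solutions of the stationary Hamilton–Jacobi equation with conjugacy of the primal and dual value functions. Theorem 2 gives a necessary and sufficient condition for a global stable manifold under arbitrary time dependence, and Theorems 3 and 4 describe what happens when it fails.

Work on transversality conditions, such as [24], [5], [12], [11], [2], is mainly concerned with the necessity of a particular condition at an optimal arc. Much of it allows data not covered here, but it does not classify the possible conditions. The Martin boundary of [1] represents solutions of general dynamic programming equations, with no bound on its dimension. The nonlinear limit-point theory of [3] concerns the integrability of solutions of particular scalar equations. For quadratic Lagrangians, our index counts solutions with finite Dirichlet integral rather than square summable solutions.

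Several tools are borrowed. The construction of prices from value functions, one step at a time, is Weitzman's [24]; for conjugacy of value functions on a finite horizon see also [23]. Conjugation with respect to a general pairing is due to Moreau [15], and the monotonicity of $\langle x-x',p-p'\rangle$ along extremals comes from [19]. To our knowledge the dimension statements in Theorems 2–4 and the reduction of nonlinear conditions at infinity to $R^r$ are new.

## 1. Statement of the main theorems

Time runs over $[0,\infty)$ or over the nonnegative integers. An *arc* is an $R^n$-valued function on a time interval. In continuous time it is required to be locally absolutely continuous. The notation of convex analysis is that of [18].

In continuous time we are given a normal convex integrand $L(t,x,v)$, as in [20], and we set

$$M(t,p,w)=\sup_{x,v}\{\langle x,w\rangle+\langle v,p\rangle-L(t,x,v)\},$$

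$$I_s^t(x)=\int_s^tL(\tau,x,\dot x)\,d\tau,\qquad J_s^t(p)=\int_s^tM(\tau,p,\dot p)\,d\tau .$$

In discrete time we are given lower semicontinuous proper convex functions $L_j$ on $R^n\times R^n$. We set $M_j(d,d')=L_j^*(-d,d')$ and

$$I_s^t(x)=\sum_{s\le j<t}L_j(x(j),x(j+1)),\qquad J_s^t(p)=\sum_{s\le j<t}M_j(p(j),p(j+1)).$$

Two conditions are assumed throughout.

**(A)** *In continuous time, the Hamiltonian $H(t,x,p)=\sup_v\{\langle v,p\rangle-L(t,x,v)\}$ is finite, and it is locally summable in $t$ for each $(x,p)$. In discrete time, the origin is interior to the projections of $\operatorname{dom}L_j$ and $\operatorname{dom}M_j$ on the second factor, for each $j$.*

**(B)** *There is a summable $\alpha\ge0$ such that $L(t,0,0)\le\alpha(t)$ and $L(t,\cdot,\cdot)\ge-\alpha(t)$; in discrete time, $L_j(0,0)\le\alpha(j)$ and $L_j\ge-\alpha(j)$.*

Both conditions pass from $L$ to $M$, so every result below has a dual form. Condition (B) makes the zero arcs the reference pair. In continuous time any extremal $(\bar x,\bar p)$ on $[0,\infty)$ can be given this role, by passing to the Lagrangian

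$$L(t,\bar x+x,\dot{\bar x}+v)-L(t,\bar x,\dot{\bar x})-\langle x,\dot{\bar p}\rangle-\langle v,\bar p\rangle .$$

A finite singular endpoint is covered by a change of the time variable.

For all arcs $x$ and $p$,

$$I_s^t(x)+J_s^t(p)\ge\langle x(t),p(t)\rangle-\langle x(s),p(s)\rangle.\tag{1.1}$$

The pair $(x,p)$ is an *extremal* if equality holds on every bounded subinterval. In continuous time this is the Hamiltonian equation $(-\dot p,\dot x)\in\partial H(t,x,p)$. An extremal on $[t,\infty)$ has *finite action* if $I_t^\infty(x)$ and $J_t^\infty(p)$ are finite. Let $S_t\subset R^{2n}$ be the set of initial values $(x(t),p(t))$ of such extremals. Writing $\dim$ for Hausdorff dimension and $\mathcal H^k$ for Hausdorff measure, we define the *deficiency index* to be

$$\limsup_{t\to\infty}\ \dim S_t-n .$$

Two arcs have the same *germ* if they agree for all large times. We use one letter for an arc and its germ. Let $X$ be the set of germs with $I_t^\infty(x)<+\infty$ for large $t$, and define $P$ likewise from $J$. These are convex sets containing $0$. By (1.1), the expression $\langle x(t),p(t)\rangle-I_s^t(x)-J_s^t(p)$ is nonincreasing in $t$. Hence the *pairing*

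$$[x,p]=\lim_{t\to\infty}\langle x(t),p(t)\rangle\in[-\infty,+\infty)$$

exists on $X\times P$. For arcs of finite cost on $[t,\infty)$,

$$I_t^\infty(x)+J_t^\infty(p)\ge[x,p]-\langle x(t),p(t)\rangle,\tag{1.2}$$

with equality exactly for extremals.

Let $l:R^n\times X\to R\cup\{+\infty\}$ be convex, with $l(c,0)<+\infty$ for some $c$. Its dual is

$$m(d,p)=\sup\{\langle c,d\rangle-[x,p]-l(c,x)\mid(c,x)\in\operatorname{dom}l\}.\tag{1.3}$$

The primal and dual problems are to minimize

$$\Phi(x)=l(x(0),x)+I_0^\infty(x),\qquad\Psi(p)=m(p(0),p)+J_0^\infty(p)$$

over the arcs with $I_0^\infty(x)<+\infty$ and $J_0^\infty(p)<+\infty$. Put

$$E_l=\{c-x(0)\mid I_0^\infty(x)<+\infty,\ l(c,x)<+\infty\}\subset R^n,$$

and define $E_m$ in the same way. As in [20], "min" signifies that an infimum is attained, the value $+\infty$ being allowed.

**Theorem 1.** (a) *If $0\in\operatorname{ri}E_l$, then $\inf\Phi=-\min\Psi$. In this case $x$ minimizes $\Phi$ if and only if there is an arc $p$ such that $(x,p)$ is an extremal of finite action and*

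$$l(x(0),x)+m(p(0),p)=\langle x(0),p(0)\rangle-[x,p].\tag{1.4}$$

(b) *Suppose that $m(d,0)<+\infty$ for some $d$, that $l$ is obtained from $m$ by the formula dual to (1.3), and that $0\in\operatorname{ri}E_m$. Then $\min\Phi=-\inf\Psi$.*

A *terminal function* is a convex function $k:X\to R\cup\{+\infty\}$ that is bounded below and finite at $0$. Examples are $\limsup|x(t)|$, the indicator of the zero germ, and the indicator of the germs belonging to any given vector space of arcs. The associated value function is

$$V_k(t,c)=\inf\{I_t^\infty(x)+k(x)\mid x(t)=c,\ I_t^\infty(x)<+\infty\}.$$

In particular $V_0$ is the value function with no condition at infinity. Closures, conjugates and subgradients of value functions are always taken in the state variable.

Let $\mathcal V$ consist of the functions $V(t,c)$ that are lower semicontinuous and convex in $c$, have $\sup_tV(t,0)<+\infty$ and $\inf V>-\infty$, and satisfy

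$$V(s,c)=\inf\{I_s^t(x)+V(t,x(t))\mid x(s)=c\},\qquad s<t.\tag{1.5}$$

**Theorem 2.** *The following statements are equivalent.*

(a) *$[x,p]=0$ for all $x\in X$ and $p\in P$.*

(b) *$\operatorname{cl}V_k=V_0+\inf k$ for every terminal function $k$.*

(c) *Any two elements of $\mathcal V$ differ by a constant.*

(d) *For every $t$, $S_t$ is the $n$-dimensional Lipschitz manifold $\{(c,d)\mid-d\in\partial V_0(t,c)\}$.*

(e) *$\mathcal H^{n+1}(S_t)=0$ for arbitrarily large $t$.*

*In particular the deficiency index is either $0$ or at least $1$.*

We call the situation in (a)–(e) the *limit-point case*. The other case is described completely when the following condition holds.

**(F)** *$[x,p]>-\infty$ for all $x\in X$ and $p\in P$.*

Since the pairing is never $+\infty$, (F) holds whenever each $x\in X$ has a negative multiple in $X$, or each $p\in P$ has one in $P$. Thus it holds if

$$L(t,-\varepsilon x,-\varepsilon v)\le KL(t,x,v)+\beta(t)$$

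with $\varepsilon>0$, $K>0$ and $\beta$ summable, and in particular if $L$ is even. A different sufficient condition is given in §7. But (F) can fail. Take $n=1$, with $L=e^{-t}v^2$ for $v\ge0$ and $L=+\infty$ for $v<0$, and consider $x(t)=t$, $p(t)=-1$.

**Theorem 3.** *Assume* (F).

(a) *There are an integer $r$, $0\le r\le n$, and linear maps $\gamma$ and $\pi$ of the spans of $X$ and $P$ onto $R^r$, such that $[x,p]=\langle\gamma x,\pi p\rangle$.*

(b) *For every terminal function $k$ there is a lower semicontinuous convex function $\hat k$ on $R^r$ such that, for all $t$ and $c$,*

$$\operatorname{cl}V_k(t,c)=\min\{I_t^\infty(x)+\hat k(\gamma x)\mid x(t)=c,\ I_t^\infty(x)<+\infty\}.$$

*Every element of $\mathcal V$ has this form.*

(c) *Let $l$ be a proper convex function on $R^n\times R^r$, and put*

$$m(d,b)=\sup\{\langle c,d\rangle-\langle a,b\rangle-l(c,a)\mid c\in R^n,\ a\in\gamma(X)\},$$

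$$C_L=\{(x(0),\gamma x)\mid I_0^\infty(x)<+\infty\}.$$

*If $\operatorname{ri}\operatorname{dom}l\cap\operatorname{ri}C_L\ne\emptyset$, then*

$$\inf_x\{l(x(0),\gamma x)+I_0^\infty(x)\}=-\min_p\{m(p(0),\pi p)+J_0^\infty(p)\}.$$

(d) *Each $S_t$ lies in a Lipschitz image of $R^{n+r}$, and $\mathcal H^{n+r}(S_t)>0$ for all large $t$. Thus the deficiency index equals $r$.*

If $L$ forces $v=0$ at no cost after a time $T$, then $r=n$ and one can take $\gamma x=x(T)$, $\pi p=p(T)$. Part (c) and its dual then become the duality assertions of [20, Theorem 1].

For an intermediate index, let $L=f(v-Ax)$. Suppose that $f$ and $f^*$ are finite convex functions, that $f\ge0=f(0)$, and that $A$ has no eigenvalue on the imaginary axis. Then $P$ is the space of decaying solutions of $\dot p=-A^*p$, and $X$ contains all solutions of $\dot x=Ax$. Hence (F) holds, and $r$ is the number of eigenvalues of $A$ with positive real part, counted with multiplicity.

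Condition (F) cannot be omitted from Theorem 3.

**Theorem 4.** *For every real $\nu\ge1$ there is a discrete-time problem, satisfying* (A) *and* (B)*, such that $\dim S_t=n+\nu$ for all $t$. For $1<\nu<2$ one can take $n=3$, with a pairing whose only values are $0$ and $-\infty$.*

We do not know whether a nonintegral index can occur in continuous time under (A).

The facts needed about bounded intervals are collected in §2. Theorem 1 is proved in §3, where $\mathcal V$ and $S_t$ are also expressed through terminal functions. Theorems 2, 3 and 4 are proved in §§4, 5 and 6. Growth models are treated in §7.

## 2. Problems on bounded intervals

For $s<t$ let

$$F(c,c')=\inf\{I_s^t(x)\mid x(s)=c,\ x(t)=c'\},$$

and define $G(d,d')$ likewise from $J_s^t$.

**Proposition 1.** *Let $s<t$, with $t=s+1$ in discrete time. Then $F$ and $G$ are lower semicontinuous proper convex functions, the infima defining them are attained when finite, and $G(d,d')=F^*(-d,d')$. The origin is interior to the projections of $\operatorname{dom}F$ and $\operatorname{dom}G$ on the second factor.*

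**Proof.** In discrete time this restates the assumptions. In continuous time, (A) is equivalent to conditions $(C_0)$ and $(D_0)$ of [20] on bounded intervals [20, Corollary to Proposition 4]. By (B), the zero arc has finite cost in both problems. Under these hypotheses the assertions about closedness, attainment and conjugacy are [20, Corollary 2 of Theorem 1].

Condition $(D_0)$ furnishes summable functions $v_i^\pm$ and $\beta$ on $[s,t]$ with $L(\tau,\pm e_i,v_i^\pm(\tau))\le\beta(\tau)$, where $e_1,\dots,e_n$ is the standard basis. Put

$$v(\tau,x)=\sum_i\{x_i^+v_i^+(\tau)+x_i^-v_i^-(\tau)\}.$$

This field vanishes at $x=0$ and has a summable Lipschitz constant. By convexity, $L(\tau,x,v(\tau,x))\le\max\{\alpha(\tau),\beta(\tau)\}$ when $\sum|x_i|\le1$. If $c'$ is small, Gronwall's inequality keeps the solution of $\dot x=v(\tau,x)$, $x(t)=c'$, in this region throughout $[s,t]$. Hence $F(x(s),c')<+\infty$. The argument for $G$ is the same. ∎

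For extended-real-valued functions $g$ on $R^n$, write $g^\#(d)=g^*(-d)$ and

$$(Q_s^tg)(c)=\inf\{I_s^t(x)+g(x(t))\mid x(s)=c,\ I_s^t(x)<+\infty\}.$$

Define $R_s^t$ in the same way from $J_s^t$.

**Proposition 2.** *If $g:R^n\to[-\infty,+\infty]$ is convex and $g(0)<+\infty$, then*

$$(Q_s^tg)^\#=R_s^t(g^\#),$$

*and the infimum on the right is attained when finite.*

**Proof.** The function $Q_s^tg$ is again convex and less than $+\infty$ at $0$. In discrete time we may therefore use induction and suppose that $t=s+1$.

The projection of $\operatorname{ri}\operatorname{dom}F$ on the second factor is an open set containing $0$. It therefore meets $\operatorname{ri}\operatorname{dom}g$. If $g$ takes the value $-\infty$, it does so throughout $\operatorname{ri}\operatorname{dom}g$ [18, Theorem 7.2]. Then $Q_s^tg$ also takes this value, and both sides are identically $+\infty$. Otherwise the formula for the conjugate of a sum [18, Theorem 16.4] gives

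$$\sup_{c,c'}\{-\langle c,d\rangle-F(c,c')-g(c')\}=\min_{d'}\{G(d,d')+g^\#(d')\}.$$

Proposition 1 completes the proof. ∎

## 3. Conjugate terminal functions

For a convex function $k:X\to[-\infty,+\infty]$ with $k(0)<+\infty$, define $V_k$ as before and put

$$k^\#(p)=\sup\{-[x,p]-k(x)\mid k(x)<+\infty\}.$$

For a function $h$ on $P$, define $h^\#$ and the dual value function $W_h$ symmetrically.

**Proposition 3.** *For such $k$ one has $V_k(t,\cdot)^\#=W_{k^\#}(t,\cdot)$, and the infimum defining $W_{k^\#}$ is attained when finite.*

**Proof.** Let $x$ and $p$ be arcs of finite cost on $[t,\infty)$ with $k(x)<+\infty$ and $k^\#(p)<+\infty$. Then $[x,p]$ and $k(x)$ are finite, and (1.2) gives

$$J_t^\infty(p)+k^\#(p)\ge-\langle x(t),p(t)\rangle-I_t^\infty(x)-k(x).$$

Thus $W_{k^\#}\ge V_k^\#$.

Conversely, suppose that $\mu=V_k^\#(t,d)<+\infty$. Since $k$ depends only on germs, $V_k(s,\cdot)=Q_s^{s+1}V_k(s+1,\cdot)$. Apply Proposition 2 on successive intervals of length one and join the resulting arcs. This yields an arc $p$ on $[t,\infty)$ with $p(t)=d$ and

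$$J_t^T(p)+V_k^\#(T,p(T))=\mu,\qquad T=t+1,t+2,\dots$$

If $k(x)<+\infty$, it follows that for large such $T$

$$J_t^T(p)-\langle x(T),p(T)\rangle-I_T^\infty(x)-k(x)\le\mu .$$

Taking $x=0$ shows that $J_t^\infty(p)<+\infty$. Now let $T\to\infty$ and take the supremum over $x$. We obtain $J_t^\infty(p)+k^\#(p)\le\mu$. ∎

**Proof of Theorem 1.** By (1.2) and (1.3), $\Phi(x)+\Psi(p)\ge0$. Equality holds exactly when $(x,p)$ is an extremal satisfying (1.4). So for (a) it suffices to find $p$ with $\Psi(p)\le-\inf\Phi$, and we may suppose that $\inf\Phi>-\infty$.

The function

$$\varphi(a)=\inf_x\{l(x(0)+a,x)+I_0^\infty(x)\}$$

is convex on $R^n$, has effective domain $E_l$, and is finite at $0\in\operatorname{ri}E_l$. It therefore has a subgradient $d$ at $0$ [18, Theorems 7.2 and 23.4]. Put $k(x)=\inf_c\{l(c,x)-\langle c,d\rangle\}$. Then $k$ is convex, $k(0)<+\infty$, and $k^\#=m(d,\cdot)$. The subgradient inequality says that $V_k^\#(0,d)\le-\varphi(0)$. Proposition 3 now gives an arc $p$ with $p(0)=d$ and $\Psi(p)\le-\varphi(0)$.

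Part (b) is the dual form of (a). ∎

Call a terminal function $k$ *closed* if $k=k^{\#\#}$. One always has $k^{\#\#}\le k$. Moreover, if $\mu$ is real and $\mu-[\cdot,p]\le k$, then $k^\#(p)\le-\mu$, so that $\mu-[\cdot,p]\le k^{\#\#}$. Thus $k$ is closed exactly when it is a supremum of functions $\mu-[\cdot,p]$. In particular, constants are closed.

**Proposition 4.** (a) *For every terminal function $k$ one has $\operatorname{cl}V_k=V_{k^{\#\#}}\in\mathcal V$, and the infimum defining $V_{k^{\#\#}}$ is attained when finite.*

(b) *The map $k\mapsto V_k$ is a bijection of the closed terminal functions onto $\mathcal V$. Its inverse is given by*

$$k(x)=\lim_{t\to\infty}V(t,x(t)).\tag{3.1}$$

(c) *$S_t=\{(c,d)\mid-d\in\partial V(t,c)\text{ for some }V\in\mathcal V\}$.*

**Proof.** (a) The function $h=k^\#$ satisfies $h\ge-k(0)$ and $h(0)=-\inf k$. It is therefore a terminal function on $P$, and likewise $h^\#$ is one on $X$. Proposition 3 and its dual give

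$$\operatorname{cl}V_k=V_k^{\#\#}=W_h^\#=V_{h^\#},$$

with attainment. This function is lower semicontinuous. Being the value function of a terminal function, it also satisfies (1.5) and the bounds required in $\mathcal V$.

(b) Let $V\in\mathcal V$. By (1.5), $I_s^t(x)+V(t,x(t))$ is nondecreasing in $t$. Hence (3.1) defines a terminal function $k$, and $V\le V_k$.

Suppose that $V(s,c)<+\infty$. The infimum in (1.5) is attained, by the dual of Proposition 2. Joining optimal pieces gives an arc $x$ with $x(s)=c$ and

$$I_s^{s+j}(x)+V(s+j,x(s+j))=V(s,c),\qquad j=1,2,\dots$$

Since $V$ is bounded below, $x$ has finite cost, and in the limit $I_s^\infty(x)+k(x)=V(s,c)$. So $V=V_k$. By (a) we also have $V=V_{k^{\#\#}}$. Consequently $V(t,x(t))\le I_t^\infty(x)+k^{\#\#}(x)$ for every $x\in X$ and large $t$. Thus $k\le k^{\#\#}$, and $k$ is closed.

Conversely, let $k$ be closed, and let $x\in X$ and $k^\#(p)<+\infty$. Proposition 3 gives, for large $t$,

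$$-\langle x(t),p(t)\rangle-J_t^\infty(p)-k^\#(p)\le V_k(t,x(t))\le I_t^\infty(x)+k(x).$$

The limit of the middle term therefore lies between $k^{\#\#}(x)$ and $k(x)$. So (3.1) recovers $k$.

(c) Let $-d\in\partial V_k(t,c)$ with $k$ closed, and put $h=k^\#$. Then $V_k(t,c)+W_h(t,d)=-\langle c,d\rangle$. Choose arcs $x$ and $p$ attaining these two values. Since $k(x)+h(p)\ge-[x,p]$, equality must hold in (1.2). Hence $(c,d)\in S_t$.

Now let $(x,p)$ be an extremal of finite action starting from $(c,d)$ at time $t$. Then $[x,p]$ is finite, and

$$k(y)=\max\{0,[x,p]-[y,p]\}$$

is a closed terminal function with $k(x)=0$. Apply (1.2) to $(y,p)$, and use the equality in (1.2) for $(x,p)$. This gives

$$I_t^\infty(y)+k(y)\ge I_t^\infty(x)-\langle y(t)-c,d\rangle$$

for every arc $y$ of finite cost. Thus $V_k(t,c)=I_t^\infty(x)$ and $-d\in\partial V_k(t,c)$. ∎

**Corollary.** *The value functions $V_0$ and $W_0$ of the problems without terminal cost satisfy $V_0^\#=W_0$ at all times if and only if the pairing is nonnegative.*

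**Proof.** We have $V_0^\#=W_h$, where $h(p)=\sup_x(-[x,p])$. Both $h$ and $0$ are closed. By the dual of (b), $W_h=W_0$ if and only if $h=0$. ∎

## 4. Nested continua and the alternative

Let $\mathcal G(K)$ be the set of lower semicontinuous convex functions $g$ on $R^n$ with $g(0)\le K$ and $g\ge-K$, where $K\ge0$. This set is invariant under $g\mapsto g^\#$. We give it the topology of epi-convergence. Its images under the operators $Q_s^t$ will play the part of Weyl's discs.

The function

$$e_g(y)=\min_c\{g(c)+\tfrac12|c-y|^2\}$$

is the Moreau envelope of $g$. The minimum is attained at $c=\operatorname{prox}_g(y)=y-\nabla e_g(y)$, which is characterized by $y-c\in\partial g(c)$. We use the following facts about lower semicontinuous proper convex functions.

- Their envelopes are exactly the finite functions $e$ such that $e$ and $\frac12|\cdot|^2-e$ are convex, and $e_g+e_{g^*}=\frac12|\cdot|^2$ [14].
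- Epi-convergence is equivalent to pointwise convergence of the envelopes, and it is preserved by conjugation [22, Theorems 7.37 and 11.34].

By [18, Theorem 25.7], $\operatorname{prox}_g(y)$ then depends continuously on $g$.

**Proposition 5.** *The space $\mathcal G(K)$ is compact, connected and metrizable. The operator $Q_s^t$ maps it continuously into $\mathcal G(K+\int_s^t\alpha)$, with a sum in place of the integral in discrete time.*

**Proof.** The envelopes of members of $\mathcal G(K)$ are the functions $e$ for which $e$ and $\frac12|\cdot|^2-e$ are both convex and both at least $-K$. They form a convex set that is compact under locally uniform convergence. This proves the first assertion.

Write $Q=Q_s^t$ and $R=R_s^t$; in discrete time we may take $t=s+1$. The function $Qg=(Rg^\#)^\#$ is lower semicontinuous, and its bounds follow from (B). By compactness, continuity will follow if $g_i\to g$ and $Qg_i\to f$ imply $f=Qg$.

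By Proposition 1 there is an $\eta>0$ such that each of the points $\pm\eta e_1,\dots,\pm\eta e_n$ is the second component of a point of $\operatorname{dom}G$. Hence

$$F(c,c')\ge\eta'|c'|-K'(1+|c|)\tag{4.1}$$

for some $\eta'>0$ and $K'$.

Suppose that $f(c)<+\infty$. Choose $c_i\to c$ and $c_i'$ with $F(c_i,c_i')+g_i(c_i')\to f(c)$. By (4.1) the $c_i'$ have a cluster point $c'$. Therefore $f(c)\ge F(c,c')+g(c')\ge Qg(c)$.

The same argument applies to $Rg_i^\#\to f^\#$. It gives $f^\#\ge Rg^\#=(Qg)^\#$, that is, $f\le Qg$. ∎

Let $\bar\alpha(t)$ be the integral or sum of $\alpha$ over $[t,\infty)$. Let $\mathcal V_K$ be the set of $V\in\mathcal V$ with $V(j,\cdot)\in\mathcal G(K+\bar\alpha(j))$ for all integers $j$. By (1.5), $\mathcal V_K$ is the inverse limit of these spaces under the maps $Q_j^{j+1}$. An inverse limit of compact connected metric spaces is connected [16, Theorem 2.4]. So $\mathcal V$ is the increasing union of the connected spaces $\mathcal V_K$. On each of them the map $V\mapsto V(t,\cdot)$ is continuous for every $t$.

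**Proof of Theorem 2.** If (a) holds, then $k^{\#\#}$ is the constant $\inf k$ for every $k$. The implications (a) ⇒ (b) ⇒ (c) ⇒ (d) now follow from the three parts of Proposition 4. The set in (d) has the bi-Lipschitz parameter $y=c-d$, so (d) implies (e).

Suppose that (a) fails, say $[x,p]\ne0$. Choose a real $\mu>\max\{0,[x,p]\}$. The closed terminal function $k(y)=\max\{0,\mu-[y,p]\}$ has $k(x)\ne k(0)$. By (3.1), $V_k$ does not differ from $V_0$ by a constant. Thus (c) implies (a).

Finally suppose that (c) fails for $V$ and $V'$, both lying in $\mathcal V_K$. If $V(t,\cdot)$ and $V'(t,\cdot)$ differ by a constant, then by (1.5) they differ by the same constant at all earlier times. Hence for every sufficiently large $t$ they do not differ by a constant. Fix such a $t$.

The two functions have different subdifferentials [18, Theorem 24.9], and therefore different proximal maps. These maps are continuous. So there are a vector $e$, numbers $\mu_1<\mu_2$ and an open ball $U\subset R^n$ such that

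$$\langle e,\operatorname{prox}_{V(t,\cdot)}(y)\rangle<\mu_1<\mu_2<\langle e,\operatorname{prox}_{V'(t,\cdot)}(y)\rangle,\qquad y\in U.$$

Let $y\in U$ and $\mu\in(\mu_1,\mu_2)$. Since $\mathcal V_K$ is connected, it contains a function $V''$ for which $c=\operatorname{prox}_{V''(t,\cdot)}(y)$ satisfies $\langle e,c\rangle=\mu$. By Proposition 4(c), $(c,c-y)\in S_t$.

The image of $S_t$ under the linear map $(c,d)\mapsto(c-d,\langle e,c\rangle)$ therefore contains $U\times(\mu_1,\mu_2)$. Hence $\mathcal H^{n+1}(S_t)>0$ for all large $t$, and (e) fails. ∎

**Corollary.** *Let $T_i\to\infty$, and let $g_i\in\mathcal G(K)$ be arbitrary terminal costs. Along a subsequence, the finite-horizon value functions $Q_t^{T_i}g_i$ epi-converge for every $t$ to $V(t,\cdot)$, for some $V\in\mathcal V$. In the limit-point case every such limit is $V_0$ plus a constant.*

**Proof.** Extract a subsequence converging at all integer times, and use the continuity in Proposition 5. ∎

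## 5. The boundary space and the index formula

**Proof of Theorem 3.** (a) Under (F) the limit defining the pairing exists and is finite on the spans of $X$ and $P$, where it is bilinear. Every matrix $(\langle x_i(t),p_j(t)\rangle)$ of order $n+1$ is singular, and hence so is its limit. The pairing thus has a finite rank $r\le n$. The quotients of the two spans by its left and right kernels are $r$-dimensional spaces in duality. Choosing dual bases gives $\gamma$ and $\pi$.

(b) We have $k^{\#\#}=\hat k\circ\gamma$, where

$$\hat k(a)=\sup\{-\langle a,\pi p\rangle-k^\#(p)\mid k^\#(p)<+\infty\}.$$

Apply parts (a) and (b) of Proposition 4.

(c) By (1.2), the sum of the two objectives is always nonnegative. We may therefore suppose that the primal infimum $\mu$ is finite. The function

$$F_\infty(c,a)=\inf\{I_0^\infty(x)\mid x(0)=c,\ \gamma x=a\}$$

is proper and convex, with effective domain $C_L$. Fenchel's duality theorem [18, Theorem 31.1] gives a pair $(d,b)$ with

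$$l^*(d,-b)+F_\infty^*(-d,b)=-\mu .$$

For $k(x)=-\langle\gamma x,b\rangle$ we have $V_k^\#(0,d)=F_\infty^*(-d,b)$. Proposition 3 thus provides an arc $p$ with $p(0)=d$ and

$$J_0^\infty(p)+\sup_{a\in\gamma(X)}\langle a,b-\pi p\rangle=F_\infty^*(-d,b).$$

On the other hand, the definition of $m$ gives

$$m(d,\pi p)\le l^*(d,-b)+\sup_{a\in\gamma(X)}\langle a,b-\pi p\rangle .$$

Hence $m(d,\pi p)+J_0^\infty(p)\le-\mu$, as required.

(d) Consider two extremals $(x,p)$ and $(x',p')$ of finite action on $[t,\infty)$. Denote their data $(x(t),p(t),\gamma x,\pi p)$ by $(c,d,a,b)$ and $(c',d',a',b')$. Add the inequalities (1.2) for $(x,p')$ and $(x',p)$, and subtract the equalities for $(x,p)$ and $(x',p')$. The result is

$$\langle a-a',b-b'\rangle-\langle c-c',d-d'\rangle\ge0 .$$

As in [13], this makes $(c,d,a,b)$ a function of $(c-d,a+b)\in R^{n+r}$ with Lipschitz constant one. Extending this function to a Lipschitz function on $R^{n+r}$ proves the first assertion.

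For the second we may suppose that $r\ge1$, by Theorem 2. The plan is to prescribe $\gamma x$ by a penalty, and to show that the prescribed value can be read off approximately from $x(t)$.

The convex set $\gamma(X)$ contains $0$ and spans $R^r$. Choose $r+1$ germs in $X$ whose images are affinely independent. Their convex combinations give an affine family $x^z\in X$ with $\gamma x^z=z$, defined on a ball $Z=\{|z-z_0|\le\rho\}$. In the same way, decreasing $\rho$ if necessary, we obtain an affine family $p^b\in P$ with $\pi p^b=b$ for $|b-b_0|\le\rho$.

Put $\varepsilon=\rho^2/8$. Both families are generated by finitely many arcs. So for all large $t$ we have, uniformly in $z$ and $b$,

$$I_t^\infty(x^z)\le\varepsilon,\qquad J_t^\infty(p^b)\le\varepsilon,\qquad|\langle x^z(t),p^{b_0}(t)\rangle-\langle z,b_0\rangle|\le\varepsilon.\tag{5.1}$$

Fix such a $t$ and put $d_0=p^{b_0}(t)$. Define a linear map $\Gamma:R^n\to R^r$ by

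$$\langle c,p^b(t)\rangle=\langle c,d_0\rangle+\langle\Gamma c,b-b_0\rangle .$$

Let $N=|b_0|+\rho$, $k_z(x)=N|\gamma x-z|$, and $g_z=\operatorname{cl}V_{k_z}(t,\cdot)$. If $x$ has finite cost and $x(t)=c$, then (1.2) and (5.1) give

$$I_t^\infty(x)+k_z(x)\ge\langle z,b\rangle-\langle c,p^b(t)\rangle-\varepsilon .$$

Maximize over $b$ and pass to the closure. This yields

$$g_z(c)+\langle c,d_0\rangle-\langle z,b_0\rangle\ge\rho|z-\Gamma c|-\varepsilon.\tag{5.2}$$

At $c=x^z(t)$ the left side is at most $2\varepsilon$, by (5.1).

Choose $\eta>0$ so that $\frac\eta2|x^z(t)-y|^2\le\varepsilon$ for $z\in Z$ and $|y|\le1$. Let $c(y,z)$ be the minimizer of

$$g_z(c)+\langle c,d_0\rangle+\tfrac\eta2|c-y|^2 .$$

Comparison with $x^z(t)$, together with (5.2), shows that

$$|z-\Gamma c(y,z)|\le4\varepsilon/\rho=\rho/2 .$$

Also $g_z\le g_{z'}+N|z-z'|$ for all $z,z'$. Strong convexity therefore gives

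$$\eta|c(y,z)-c(y,z')|^2\le2N|z-z'|,$$

so $c(y,\cdot)$ is continuous.

Now let $|y|\le1$ and $|z_1-z_0|\le\rho/2$. The map $z\mapsto z_1+z-\Gamma c(y,z)$ sends $Z$ continuously into itself. By Brouwer's theorem it has a fixed point $z$, and then $c=c(y,z)$ satisfies $\Gamma c=z_1$. The vector $d=d_0+\eta(c-y)$ satisfies $-d\in\partial g_z(c)$, so $(c,d)\in S_t$ by Proposition 4.

Thus the image of $S_t$ under the affine map

$$(c,d)\mapsto\bigl(c-\eta^{-1}(d-d_0),\ \Gamma c\bigr)$$

contains a product of balls in $R^n\times R^r$. Hence $\mathcal H^{n+r}(S_t)>0$. ∎

**Corollary 1.** *Suppose that $X$ and $P$ are vector spaces. Then $F_\infty$ is lower semicontinuous, and the data $(x(0),p(0),\gamma x,\pi p)$ of the extremals of finite action on $[0,\infty)$ form exactly the $(n+r)$-dimensional Lipschitz manifold*

$$\{(c,d,a,b)\mid(-d,b)\in\partial F_\infty(c,a)\}.$$

**Proof.** Here (F) holds and $\gamma(X)=\pi(P)=R^r$. Define $G_\infty$ from $J$ and $\pi$ as $F_\infty$ was defined from $I$ and $\gamma$. Apply Theorem 3(c) and its dual to linear boundary functions. This gives

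$$G_\infty(d,b)=F_\infty^*(-d,b),\qquad F_\infty(c,a)=G_\infty^*(-c,a),$$

with both infima attained when finite. The subgradient relation is then equivalent to the existence of arcs with the given data for which equality holds in (1.2). ∎

The index depends only on the order of growth of the Lagrangian.

**Corollary 2.** *Let $L$ and $L'$ satisfy* (A) *and* (B) *in continuous time. Suppose that*

$$L'(t,x/K,v/K)\le KL(t,x,v)+\beta(t)$$

*with $K>0$ and $\beta$ summable, and that the same holds with $L$ and $L'$ interchanged. If $L$ satisfies* (F)*, then so does $L'$, and their deficiency indices are equal.*

**Proof.** Conjugation gives $KM(t,p/K^2,w/K^2)\le M'(t,p,w)+\beta(t)$, and likewise with $M$ and $M'$ interchanged. The spans of $X$ and $P$ are therefore the same for the two problems. Condition (F) and the rank $r$ depend only on these spans. ∎

## 6. Problems with nonintegral index

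In the construction below the only boundary value is a rate of growth $\kappa$. The initial price depends on $\kappa$ through a Hölder curve of dimension $\nu$. We use two known devices: convexification by an exponential change of parameter (cf. [7]), and folding by a convex inequality (cf. [4]).

**Proof of Theorem 4.** The scalar problem in which $L_j$ is the indicator of $\{c=c'\}$ has $S_t=R^2$. Adjoining it as an independent coordinate increases $\dim S_t-n$ by one. It is therefore enough to treat $1<\nu<2$.

Put $\lambda=4^{-1/\nu}\in(\frac14,\frac12)$ and $a=\lambda/2<\frac14$. Choose $\varepsilon\in(0,1)$ with

$$(1+2\varepsilon)\lambda<1-\lambda.\tag{6.1}$$

*The problem.* Let $\Delta\subset[0,1]$ consist of the numbers

$$\sum_{j\ge1}(2\sigma_{1j}+\sigma_{2j})\,\frac{4^{-j}}j,\qquad\sigma_{ij}\in\{0,1\}.$$

Two such numbers whose digits first differ in place $j$ are at least $4^{-j}/(j(j+1))$ apart. Hence there are smooth functions $h_{ij}:R\to[0,1]$ that equal $\sigma_{ij}$ on $\Delta$ and satisfy

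$$|h_{ij}'|\le b_j=2j(j+1)4^j .$$

For $\kappa\in[-1,1]$, $u,u_1,u_2\in[0,1]$ and $j\ge1$, set

$$\phi_{ij}(\kappa,u)=a^j\bigl(u+\varepsilon h_{ij}(\kappa)u+\tfrac12\varepsilon u^2\bigr),$$

$$f_j(\kappa,u_1,u_2)=\phi_{1j}(\kappa,u_1)+\phi_{2j}(\kappa,u_2)-3a^jb_j\kappa .$$

Then $\partial f_j/\partial\kappa\le-a^jb_j$, and the Hessian of $f_j$ in $(u_1,u_2)$ is $\varepsilon a^j$ times the identity. The substitution $\kappa=N^{-1}\log\xi$ adds the term $-N(\partial f_j/\partial\kappa)\,d\kappa^2$ to the second differential. So $f_j$ becomes convex in $(\xi,u_1,u_2)$ once $N$ is large. Put $N_0=1$, and choose such values $N_j$ with $N_j\ge2N_{j-1}$.

The state at time $j$ is $x(j)=(\xi(j),u_1(j),u_2(j))$, and we write $\kappa(j)=N_j^{-1}\log\xi(j)$. Let $\tau(u)=|2u-1|$. The cost of the step from $j$ to $j+1$ is

$$f_{j+1}(\kappa(j+1),u_1(j+1),u_2(j+1))$$

provided that

$$-1\le\kappa(j)\le\kappa(j+1)\le1,\qquad\tau(u_i(j))\le u_i(j+1)\le1\quad(i=1,2).\tag{6.2}$$

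Otherwise the cost is $+\infty$.

The condition $\kappa(j)\le\kappa(j+1)$ reads $\xi(j)^{N_{j+1}/N_j}\le\xi(j+1)$. Thus (6.2) defines a compact convex set. We take as origin the constant arc $\bar x=(1,\frac23,\frac23)$, so that

$$[x,p]=\lim\langle x(j)-\bar x,p(j)\rangle .$$

Condition (A) holds because $\bar x$ is interior to the set of possible next states and $M_j$ is finite everywhere. Condition (B) holds because $\sum a^jb_j<\infty$. In fact the costs of all arcs satisfying (6.2) are uniformly bounded. Each $x\in X$ has a growth rate $\kappa_\infty(x)=\lim\kappa(j)$.

*The pairing.* Fix $p=(p_0,p_1,p_2)\in P$. Keep $\xi$ and $u_2$ at their reference values, and let $u_1$ be constantly $\frac12$, constantly $\frac34$, or alternately one and the other. All three arcs are feasible. Since the pairing exists in $[-\infty,+\infty)$, the first two show that $p_1(j)$ has a finite limit, and the third shows that this limit is $0$. Likewise $p_2(j)\to0$.

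The arcs with $\kappa(j)\equiv-1$ and $\kappa(j)\equiv1$ show in the same way that $p_0(j)$ has a finite limit. Hence $\lim\xi(j)p_0(j)$ exists in $[-\infty,+\infty)$ for every $x\in X$.

Suppose that $\kappa_\infty(x)>-1$. Multiply $\xi(j)$ alternately by $e^{-1}$ and $e^{-2}$. Since $N_{j+1}\ge2N_j$, the new arc satisfies (6.2) for large $j$, so the limit exists for it too. The original limit must therefore be $0$ or $-\infty$. Applied to $\bar x$, this gives $p_0(j)\to0$. If instead $\kappa_\infty(x)=-1$, then $\xi(j)\to0$. In all cases

$$[x,p]=\lim\xi(j)p_0(j)\in\{0,-\infty\}.$$

Let $\kappa_p\in[0,1]$ be the supremum of $\kappa_\infty(x)$ over the $x$ with $[x,p]=0$. We claim that

$$[x,p]=0\quad\text{if and only if}\quad\kappa_\infty(x)\le\kappa_p.\tag{6.3}$$

For $-1\le\kappa<\kappa_p$, consider the arc $(e^{\kappa N_j},\frac23,\frac23)$. Its first coordinate is eventually below that of an arc with pairing $0$, so its own pairing with $p$ is $0$. By (1.2) and the uniform bound on costs,

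$$(e^{\kappa N_j}-1)p_0(j)\ge-C\qquad(j\ge j_0),$$

where $C$ and $j_0$ depend only on $p$. Letting $\kappa\uparrow\kappa_p$, we see that $e^{\kappa_pN_j}p_0(j)$ is bounded below. The same is then true of $\xi(j)p_0(j)$ whenever $\kappa_\infty(x)\le\kappa_p$. This proves (6.3).

Consequently every closed terminal function is a constant plus the indicator $k_\kappa$ of the convex set $\{\kappa_\infty\le\kappa\}$, for some $\kappa\in[0,1]$.

*The value functions.* Fix $t$ and $\kappa\in[0,1]$. Since $f_j$ decreases in its first variable, under the constraint $\kappa_\infty\le\kappa$ it is best to take $\kappa(j)=\kappa$ for all $j>t$. For $u\in[0,1]$ put

$$U_{ij}(u)=\sum_{q\ge j}\phi_{iq}(\kappa,\tau^{q-j}u).$$

This function is Lipschitz. By (6.1), almost everywhere

$$U_{ij}'\ge a^j-(1+2\varepsilon)\sum_{q>j}a^q2^{q-j}=a^j\Bigl(1-\frac{(1+2\varepsilon)\lambda}{1-\lambda}\Bigr)>0 .$$

So $U_{ij}$ is increasing, and along every feasible arc

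$$U_{ij}(u_i(j))\le\phi_{ij}(\kappa,u_i(j))+U_{i,j+1}(u_i(j+1)).$$

Equality holds if $u_i(j+1)=\tau(u_i(j))$. Since $U_{ij}\to0$ uniformly, this choice is optimal. Up to a constant, therefore,

$$V_{k_\kappa}(t,\xi,u_1,u_2)=\psi_1(\kappa,u_1)+\psi_2(\kappa,u_2),\qquad\psi_i(\kappa,u)=\sum_{j>t}\phi_{ij}(\kappa,\tau^{j-t}u),\tag{6.4}$$

on the box $[e^{-N_t},e^{\kappa N_t}]\times[0,1]^2$, and the value is $+\infty$ elsewhere. These functions are lower semicontinuous. By Proposition 4, $S_t$ is the union, over $\kappa\in[0,1]$, of the graphs of $-\partial V_{k_\kappa}(t,\cdot)$.

*The upper bound.* Let $0<\theta<1/\nu$, so that $\lambda4^\theta<1$. The difference $\psi_i(\kappa,\cdot)-\psi_i(\kappa',\cdot)$ has Lipschitz constant at most

$$\sum_j\lambda^j\min\{1,b_j|\kappa-\kappa'|\}\le|\kappa-\kappa'|^\theta\sum_j\lambda^jb_j^\theta=C_\theta|\kappa-\kappa'|^\theta .$$

By strong convexity, the proximal maps of these two functions differ by no more than this amount. In the variable $\xi$ the proximal map of (6.4) is the projection on an interval, and it is Lipschitz in $\kappa$.

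Thus $S_t$ is the image of $R^3\times[0,1]$ under a map that is Lipschitz in the first variable and Hölder of exponent $\theta$ in the second. The image of a bounded set is covered by $O(\delta^{-3-1/\theta})$ balls of radius $\delta$. Letting $\theta\uparrow1/\nu$ gives $\dim S_t\le3+\nu$.

*The lower bound.* Let $e^{-N_t}<\xi<1$, and let $u_1,u_2\in(0,1)$ not be dyadic rationals. The series in (6.4) can be differentiated term by term, since the Lipschitz constants of its terms are summable. We get

$$\frac{\partial\psi_i}{\partial u}(\kappa,u_i)=A(u_i)+\varepsilon2^{-t}\sum_{j>t}\pm\lambda^jh_{ij}(\kappa),$$

where $A(u_i)$ and the signs do not depend on $\kappa$.

As $\kappa$ runs through $\Delta$, the pair of these derivatives runs through a translate of $C_0\times C_0$, where

$$C_0=\Bigl\{\varepsilon2^{-t}\sum_{j>t}\lambda^j\sigma_j\ \Bigm|\ \sigma_j\in\{0,1\}\Bigr\}.$$

The set $C_0\times C_0$ is the disjoint union of four similar copies of ratio $\lambda$, and $4\lambda^\nu=1$. So it has positive $\mathcal H^\nu$ measure.

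Hence the fibers of $S_t$ over a set of states of positive volume in $R^3$ have positive $\mathcal H^\nu$ measure. Eilenberg's inequality [6, 2.10.25] bounds the upper integral of these fiber measures by a multiple of $\mathcal H^{3+\nu}(S_t)$. Therefore $\dim S_t\ge3+\nu$. ∎

## 7. Models of economic growth

Consider a discrete-time economy with $n$ capital goods. The technology in period $j$ is a closed convex set $D_j\subset R^n_+\times R^n_+$ containing $(0,0)$. The utility $u_j$ is concave and upper semicontinuous on $D_j$. We assume the following.

(i) $|u_j|\le\alpha(j)$ on $D_j$, with $\alpha$ summable.

(ii) $|c'|\le K_j(1+|c|)$ on $D_j$, for some constants $K_j$.

(iii) Disposal is free: $(c,c')\in D_j$, $\tilde c\ge c$ and $0\le\tilde c'\le c'$ imply $(\tilde c,\tilde c')\in D_j$.

(iv) Some feasible program $\hat y$ has strictly positive stocks in every period.

A program $y$ with prices $p$ is *competitive* if $(y(j),y(j+1))$ maximizes

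$$u_j(c,c')+\langle c',p(j+1)\rangle-\langle c,p(j)\rangle$$

over $D_j$ in each period. Its *capital value* is $\langle y(j),p(j)\rangle$.

**Proposition 6.** *Under* (i)–(iv) *there is an integer $r$, $0\le r\le n$, with the following properties. For all large $t$, the initial pairs $(y(t),p(t))$ of the competitive programs on $[t,\infty)$ with bounded capital value form a set of dimension $n+r$. The capital value tends to $0$ along every such program, whatever its starting time, if and only if $r=0$.*

**Proof.** Take $\bar y=\hat y/2$ as origin, setting $L_j(c,c')=-u_j(\bar y(j)+c,\bar y(j+1)+c')$, with the value $+\infty$ off the technology. Then (B) follows from (i). The primal half of (A) follows from (iii) and (iv). For the dual half, (i) and (ii) show that $M_j(d,d')$ is finite for any $d'$, provided that all components of $d$ are large enough.

By (i) and (iii), $M_j(d,d')<+\infty$ implies $d\ge0$. Since $\bar y=\hat y-\bar y$ belongs to $X$, the nonnegative sequence $\langle\bar y(j),p(j)\rangle$ has a finite limit for each $p\in P$. For any feasible $y$,

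$$\langle y(j)-\bar y(j),p(j)\rangle\ge-\langle\bar y(j),p(j)\rangle .$$

Thus (F) holds, and $\langle y(j),p(j)\rangle$ has the finite limit $[y-\bar y,p]+[\bar y,p]$.

The competitive programs are exactly the extremals. Those of finite action have bounded capital value, as was just seen. Conversely, if the capital value is bounded, equality in (1.1) and $p\ge0$ show that $J_t^\infty(p)<+\infty$. The assertion about dimension is now Theorem 3(d).

If $r=0$, the limit of the capital value is $0$. Suppose conversely that it is always $0$. For two such programs, $\langle y-y',p-p'\rangle$ is nondecreasing by (1.1). Its limit is at most $0$, since stocks and prices are nonnegative. Hence $\langle c-c',d-d'\rangle\le0$ for any two points of $S_t$. So $S_t$ is a Lipschitz image of a subset of $R^n$, and $r=0$. ∎
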